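# A Short Proof of the Localized Lasso Bounds under Network Interference, with Two Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Chi, Hu and Zhang (2026) estimate individualized effects of combinatorial treatments on a network with a localized, cross-fitted Lasso. Their main finite-sample theorem bounds its prediction, $\ell_1$ and $\ell_2$ errors. We show that this theorem is false as printed, and give a short, self-contained proof of a corrected version with explicit constants. The proof consists of one sub-Gaussian tail bound, one use of optimality and one average over random signs. There are two corrections. The nuisance condition must include the squared error of the treatment regression. For the coefficient bounds, the penalty must also not be too small relative to the localization bias. With these changes all three printed rates hold, and counterexamples show that neither change can be dropped.

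## 1. Introduction

In a networked experiment with $p$ binary treatment components, each unit has a response surface over $2^p$ slates, and this surface varies with the unit's neighborhood. Lu et al. (2026), henceforth LCHZ, learn it by weighting units with similar neighborhoods, residualizing, and running a Lasso in the Walsh basis. Their Theorem 5.2 bounds the resulting error and underlies their guarantees for causal contrasts. It is the subject of this paper.

**That theorem cannot be proved at its printed strength, because it is false** (Proposition 4.6). Its proof drops a squared nuisance error that appears in LCHZ's Lemma B.3. It also infers a cone condition although the penalty need not dominate the bias. We prove a corrected theorem, which returns the printed rates under the conditions of Corollary 4.3.

Our argument draws on three lines of work. First, residualization and cross-fitting go back to Robinson (1988) and Chernozhukov et al. (2018), whose rate condition for partialling out already contains the squared error. Nekipelov et al. (2018) and Semenova et al. (2023) combine these devices with the Lasso.

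Second, the basic inequality for a Lasso with approximation error is classical (Bunea et al., 2007; Bickel et al., 2009; Bühlmann and van de Geer, 2011). The closest results are Theorems 3.1 and 6.1 of van de Geer et al. (2010). Their $\ell_1$ bound has the same form as ours, and their $\ell_2$ bound uses restricted eigenvalues over enlarged index sets. We avoid proving a cone condition by keeping a difference of $\ell_1$ norms intact, as in the compatibility factors of Sun and Zhang (2012) and Dalalyan et al. (2017).

Third, Rudelson and Zhou (2011) and Oliveira (2013) use Maurey-type averaging to extend quadratic-form bounds beyond sparse vectors. Our $\ell_2$ step is a variant of this idea that starts from a single cone.

Our contributions are the following.

- We prove the corrected theorem in about a page (Appendices A.1 and A.2). A two-term identity replaces LCHZ's five-term score expansion, and one inequality gives both the prediction and $\ell_1$ bounds.
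- We obtain the $\ell_2$ bound by adding random signs that move the error into the cone. This needs no sorting of coordinates and no enlarged cone or index set.
- We give counterexamples to the printed statement. They play no part in the proof.

## 2. Problem Formalization

Unit $j\in[N]$ has outcome $Y_j$, slate $T_j\in\{-1,1\}^p$, covariates $X_j$ and rooted network configuration $G_j$. The configuration omits the root's own slate, since otherwise all treatment residuals would vanish.

Put $d=2^p$, and let $Z(t)\in\{-1,1\}^d$ collect the Walsh characters $Z_A(t)=\prod_{k\in A}t_k$ for $A\subseteq[p]$. The mean response is $f(t;g,x)=\alpha(g,x)^\top Z(t)$.

Fix a target $(g_i,x_i)$ and write $\alpha=\alpha(g_i,x_i)$. Let $S$ index the $s\ge1$ largest coordinates of $\alpha$ in magnitude. The localization weights $w_j\ge0$ sum to one. Set
$$
\tau=\|\alpha_{S^c}\|_1,\qquad n=\Big(\sum_jw_j^2\Big)^{-1},\qquad \rho=\sqrt{\frac{\log d}{n}}.
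$$

**Assumption 2.1 (Localization bias).** For every slate $t$ and every $j$ with $w_j>0$,
$$|f(t;G_j,X_j)-f(t;g_i,x_i)|\le b.$$

Here $b$ is LCHZ's $\mathrm{bias}_i(b_G)$, under their convention that covariates are root marks of the configuration (their footnote 2).

Define $\mu_j=\mathbb E[Y_j\mid G_j,X_j]$ and $m_j=\mathbb E[Z(T_j)\mid G_j,X_j]$. As in LCHZ's proof, the oracle residuals and the regression noise are
$$
\widetilde Y_j=Y_j-\mu_j,\qquad \widetilde Z_j=Z(T_j)-m_j,\qquad \varepsilon_j=\widetilde Y_j-\widetilde Z_j^\top\alpha(G_j,X_j).
$$

## 3. Estimation

Split the units into folds $I_1,\dots,I_K$, and let $\hat\mu_j,\hat m_j$ be fitted outside the fold of $j$. With $\hat Y_j=Y_j-\hat\mu_j$ and $\hat Z_j=Z(T_j)-\hat m_j$, the estimator is any
$$
\hat\alpha\in\arg\min_\beta\ \sum_jw_j(\hat Y_j-\hat Z_j^\top\beta)^2+\lambda\|\beta\|_1. \tag{1}
$$
Write
$$
h=\hat\alpha-\alpha,\qquad \widehat\Sigma=\sum_jw_j\hat Z_j\hat Z_j^\top,\qquad P(v)=(v^\top\widehat\Sigma v)^{1/2}.
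$$
For the nuisance errors, put $\Delta_j=\hat m_j-m_j$ and
$$
\delta_\mu=\max_j|\hat\mu_j-\mu_j|,\qquad \delta_m=\max_j\|\Delta_j\|_\infty,\qquad \delta=\delta_\mu+\|\alpha\|_1\delta_m.
$$
Note that $\|\widetilde Z_j\|_\infty\le2$ and $\|\hat Z_j\|_\infty\le M:=2+\delta_m$.

**Assumption 3.1 (Cross-fitting and noise tails).** There is $\sigma>0$ such that each fold has a $\sigma$-field $\mathcal F_k$ with the following properties. The quantities $w_j$, $\Delta_j$ and $\hat\mu_j-\mu_j$ are $\mathcal F_k$-measurable for $j\in I_k$. Given $\mathcal F_k$, the pairs $(\widetilde Z_j,\varepsilon_j)$ with $j\in I_k$ and $w_j>0$ are independent and satisfy
$$
\mathbb E[\widetilde Z_j\mid\mathcal F_k]=0,\qquad \mathbb E[e^{u\varepsilon_j}\mid\mathcal F_k,\widetilde Z_j]\le e^{u^2\sigma^2/2}\quad(u\in\mathbb R).
$$

LCHZ list only the tail bound, but they use centering and conditional independence in their Lemmas B.2 and B.3. Some such condition is needed: the noise $\varepsilon_j=\zeta T_{j1}$, with one shared standard normal $\zeta$, has the right tails and shifts a coefficient by $\zeta$. On a network the condition is a real restriction, which sample splitting alone does not guarantee (Yu et al., 2026).

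**Assumption 3.2 (Restricted eigenvalue).** For some $\kappa>0$, with probability tending to one,
$$
P(v)^2\ge\kappa\|v\|_2^2\qquad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1. \tag{2}
$$

This is the eigenvalue part of LCHZ's Assumption 4.2, as made precise in their Appendix B.1.

## 4. Theoretical analysis

LCHZ take $\lambda\asymp\hat\sigma\rho$, with $\hat\sigma$ consistent for $\sigma$. They assume $s\log d=o(n)$ and $\delta_\mu\delta_m=o_p(\lambda)$. Their Theorem 5.2 asserts that, with probability tending to one,
$$P(h)^2\lesssim s\rho^2+b^2, \tag{3a}$$
$$\|h\|_1\lesssim s\rho+sb, \tag{3b}$$
$$\|h\|_2\lesssim\sqrt s\,\rho+b. \tag{3c}$$
The printed bounds also contain terms in $\delta_\mu\delta_m$, which their hypothesis makes negligible.

### Step 1: Keeping the bias out of the score

The definitions give
$$
\hat Y_j-\hat Z_j^\top\alpha=\varepsilon_j+e_j+r_j, \tag{4}
$$
where
$$
e_j=\Delta_j^\top\alpha-(\hat\mu_j-\mu_j),\qquad r_j=\widetilde Z_j^\top\big(\alpha(G_j,X_j)-\alpha\big).
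$$
Clearly $|e_j|\le\delta$. The term $r_j$ is the value at $T_j$ of the function $f(\cdot;G_j,X_j)-f(\cdot;g_i,x_i)$, minus an average of that function. Hence $|r_j|\le2b$ when $w_j>0$. Only the first two terms of (4) enter our score,
$$\xi=\sum_jw_j\hat Z_j(\varepsilon_j+e_j).$$

**Lemma 4.1 (Score bound).** *Under Assumption 3.1, for $0<\eta<1$, with probability at least $1-\eta$,*
$$
\|\xi\|_\infty\le\Lambda:=M(\sigma+\delta)\sqrt{\frac{2K\log(2Kd/\eta)}{n}}+\delta_m\delta.
$$

### Step 2: Error bounds for the Walsh coefficients

**Theorem 4.2 (Finite-sample error).** *Let Assumptions 2.1 and 3.1 hold. With probability at least $1-\eta-\mathbb P(\text{(2) fails})$, for every $\lambda\ge8\Lambda$ and every minimizer in (1),*
$$
P(h)\le R,\qquad \|h\|_1\le\frac{2R^2}{\lambda},\qquad \sqrt\kappa\,\|h\|_2\le R+\frac{2MR^2}{\lambda\sqrt s},
$$
*where*
$$R^2=\Big(4b+\tfrac32\lambda\sqrt{s/\kappa}\Big)^2+4\lambda\tau.$$

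To compare this with (3a)–(3c), we use the regime of LCHZ's proof:

- $K,\sigma,\kappa$ are fixed, and $d\to\infty$, as their union bound requires.
- $\delta_m$ and $\delta$ are $o_p(1)$. This follows from their Assumption 4.1 and the bound on $\|\alpha\|_1$ in their Lemma 5.1.
- $\tau\lesssim s\rho+\sqrt s\,b$. This is their convention that the sparsity tail is dominated by the stated rates.

**Corollary 4.3 (The printed rates).** *In this regime, let Assumptions 2.1, 3.1 and 3.2 hold, and suppose*
$$
\delta_\mu\delta_m+\|\alpha\|_1\delta_m^2=o_p(\rho). \tag{5}
$$
*Fix $C\ge40\sqrt K$. The following hold with probability tending to one.*

1. *For $\lambda=C\hat\sigma\rho$, bound (3a) holds for every $b$. Bound (3b) holds if $b\lesssim s\rho$, and (3c) holds if $b\lesssim\sqrt s\,\rho$.*
2. *For $\lambda=C\hat\sigma\rho+b/\sqrt s$, all three bounds hold for every $b$.*

**Scope of the result.** Condition (5) reduces to LCHZ's condition when $\|\alpha\|_1\delta_m=O_p(\delta_\mu)$. Both restrictions in part 1 hold when $b=o(n^{-1/2})$, which LCHZ assume for inference. The penalty in part 2 requires knowing the order of $b/\sqrt s$. For bounded $d$, Theorem 4.2 gives the same rates at each fixed confidence level, with $C$ depending on that level.

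*Remark 4.4.* One may move $\Delta_j^\top\alpha$ from $e_j$ to $r_j$ in (4). The same proof then gives Theorem 4.2 with $\delta_\mu$ in place of $\delta$ and $b+\|\alpha\|_1\delta_m/2$ in place of $b$. So LCHZ's original nuisance condition suffices if $\delta_m$ is allowed to enter at first order.

### Step 3: From coefficients to contrasts

**Corollary 4.5 (Own-treatment contrasts).** *On the event of Theorem 4.2, simultaneously for all slates $t,t'$,*
$$
\Big|\hat\alpha^\top\big(Z(t')-Z(t)\big)-\big(f(t';g_i,x_i)-f(t;g_i,x_i)\big)\Big|\le\frac{4R^2}{\lambda}.
$$

### Step 4: Why the corrections are needed

**Proposition 4.6 (Counterexamples).** *Let $p\to\infty$ through even integers. Take $N=n=d^4$, $\sigma=1$, $K=2$ and $\lambda=C\rho$, with fixed $C\ge40\sqrt2$. There are three experiments that satisfy Assumptions 2.1, 3.1 and 3.2 with*
$$s=1,\qquad \tau=0,\qquad \delta_\mu=0,\qquad \delta_m\to0,\qquad b\to0,$$
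*and in which, with probability tending to one, every minimizer behaves as follows.*

- *(a) Slates are uniform and $b=0$, but $P(h)$, $\|h\|_1$ and $\|h\|_2$ are all at least $n^{-1/4}/4$.*
- *(b) Slates are uniform, the nuisances are exact and $b=4\sqrt d\,\lambda$, but $\|h\|_1\ge\sqrt d\,b/16$.*
- *(c) The nuisances are exact and $b=4p\lambda$, but $\|h\|_2\ge\sqrt p\,b/100$.*

Part (a) contradicts all three printed bounds. Parts (b) and (c) contradict (3b) and (3c) even under (5). Part (b) also attains the order $b^2/\lambda$ in our $\ell_1$ bound.

LCHZ have a standing overlap assumption, which their Theorem 5.2 neither lists nor uses. It can concern only nonconstant characters, since $\widetilde Z_{j,\emptyset}=0$. Experiments (a) and (b) satisfy it with identity covariance, while (c) does not satisfy it. We have not determined whether uniform overlap would remove the restriction on $b$ for (3c).

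## 5. Conclusion

Once localization bias is kept out of the score, the analysis of the localized Lasso takes three elementary steps. The rates of LCHZ hold after the squared treatment-regression error is included and the penalty is matched to the bias. We make no claim about their identification and asymptotic normality theorems.

## A. Proofs for Section 4

Say that $W$ has *proxy* $v$ if $\mathbb Ee^{uW}\le e^{u^2v/2}$ for all real $u$. Proxies add over independent sums. We use two standard facts:

- A centered variable in $[-a,a]$ has proxy $a^2$ (Hoeffding, 1963).
- A variable with proxy $v$ satisfies $\mathbb P(|W|>\sqrt{2vx})\le2e^{-x}$ for $x>0$ (Chernoff's bound).

### A.1. Proof of Lemma 4.1

Since $\hat Z_j=\widetilde Z_j-\Delta_j$,
$$
\xi=\sum_jw_jV_j-\sum_jw_j\Delta_je_j,\qquad V_j=\hat Z_j\varepsilon_j+\widetilde Z_je_j.
$$
The second sum has sup norm at most $\delta_m\delta$.

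For the first sum, fix a coordinate $A$ and a fold $k$, and condition on $\mathcal F_k$. Let $j\in I_k$ have positive weight. Integrating over $\varepsilon_j$ and then over $\widetilde Z_j$ shows that $V_{jA}$ has the $\mathcal F_k$-measurable proxy
$$
a_j^2=(2+\|\Delta_j\|_\infty)^2\sigma^2+4e_j^2\le M^2(\sigma+\delta)^2.
$$
So $\sum_{j\in I_k}w_jV_{jA}$ has proxy $v_k=\sum_{j\in I_k}w_j^2a_j^2$. Its modulus exceeds $\sqrt{2v_k\log(2Kd/\eta)}$ with probability at most $\eta/(Kd)$. Take a union bound over $(k,A)$ and add the folds, using
$$
\sum_k\sqrt{v_k}\le\Big(K\sum_kv_k\Big)^{1/2}\le M(\sigma+\delta)\sqrt{K/n}.\qquad\square
$$

### A.2. Proof of Theorem 4.2

Work on the event where (2) and the bound of Lemma 4.1 hold, so that $\|\xi\|_\infty\le\lambda/8$. Write $P=P(h)$.

**Step 1: prediction and $\ell_1$ errors.** Compare the objective (1) at $\hat\alpha$ and at $\alpha$, and use (4):
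$$
P^2\le2\sum_jw_jr_j\hat Z_j^\top h+2\xi^\top h+\lambda\big(\|\alpha\|_1-\|\alpha+h\|_1\big).
$$
By the Cauchy–Schwarz, Hölder and triangle inequalities, the three terms are at most $4bP$, $\frac\lambda4\|h\|_1$ and $\lambda(\|h_S\|_1-\|h_{S^c}\|_1+2\tau)$. Adding $\frac\lambda4\|h\|_1$ to both sides gives
$$
P^2+\tfrac\lambda4\|h\|_1\le4bP+\tfrac\lambda2\big(3\|h_S\|_1-\|h_{S^c}\|_1\big)+2\lambda\tau.
$$
The bracket is at most $3\sqrt{s/\kappa}\,P$. Indeed, if it is positive, then (2) applies to $h$ and gives $\|h_S\|_1\le\sqrt s\,\|h\|_2\le\sqrt{s/\kappa}\,P$. The right side is therefore at most
$$
\big(4b+\tfrac32\lambda\sqrt{s/\kappa}\big)P+2\lambda\tau\le\tfrac12P^2+\tfrac12R^2.
$$
Thus $P^2+\frac\lambda2\|h\|_1\le R^2$, which contains the first two bounds.

**Step 2: $\ell_2$ error.** Keep the data fixed. Let $u$ vanish outside $S$ and have entries $\pm\|h\|_1/s$ on $S$, with independent fair signs. For every choice of signs,
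$$
\|(h+u)_S\|_1\ge\|h\|_1-\|h_S\|_1=\|(h+u)_{S^c}\|_1,
$$
so (2) applies to $h+u$. Averaging over the signs removes all cross terms:
$$
\kappa\|h\|_2^2\le\kappa\,\mathbb E_u\|h+u\|_2^2\le\mathbb E_uP(h+u)^2
=P^2+\frac{\|h\|_1^2}{s^2}\sum_{A\in S}\widehat\Sigma_{AA}\le P^2+\frac{M^2\|h\|_1^2}{s}.
$$
Take square roots and insert the bounds of Step 1. $\square$

### A.3. Proofs of Corollaries 4.3 and 4.5

Take $\eta=1/d$. Eventually $\log(2Kd^2)\le3\log d$, so (5) gives
$$8\Lambda\le\big(16\sqrt{6K}\,\sigma+o_p(1)\big)\rho.$$
Since $16\sqrt6<40$, both penalties exceed $8\Lambda$ with probability tending to one. For both, $\lambda\tau\lesssim s\lambda^2+b^2$. Hence $R^2\lesssim s\rho^2+b^2$, which is (3a).

In part 1, $R^2/\lambda\lesssim s\rho+b^2/\rho$. This yields (3b) when $b\lesssim s\rho$, and (3c) when $b\lesssim\sqrt s\,\rho$. In part 2, $R\lesssim\sqrt s\,\lambda$, so $\|h\|_1\lesssim\sqrt s\,R$ and $\|h\|_2\lesssim R$.

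For Corollary 4.5, the error is $|h^\top(Z(t')-Z(t))|\le2\|h\|_1$. $\square$

### A.4. Proof of Proposition 4.6

Inequalities between random quantities below hold with probability tending to one.

**Common construction.** The network consists of $n/2$ isolated vertices, one of which is the target, and $n/4$ disjoint edges. There are no covariates. An indicator kernel covering all configurations gives $w_j=1/n$. Slates are i.i.d., and the noise is i.i.d. standard normal and independent of them.

The mean response is $\alpha^\top Z(t)$ at isolated vertices and $\alpha^\top Z(t)+b\phi(t)$ elsewhere, where $\max|\phi|=1$. The nuisance estimates are deterministic, so Assumption 3.1 holds with trivial $\mathcal F_k$. Since $d\log d=o(n)$, LCHZ's sparsity condition holds at every configuration. We take $S=\{\{1\}\}$.

By Hoeffding's bound, the entries of $\widehat\Sigma$ are uniformly within $O_p(\rho)$ of their means. In each experiment, the entries of $\mathbb E\widehat\Sigma$ will be uniformly within $o(1)$ of those of $J$, the identity matrix with its $\emptyset$ entry set to zero. On the cone in (2), we have $\|v\|_1\le4\|v\|_2$ and $|v_\emptyset|\le3|v_{\{1\}}|$. Therefore
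$$
P(v)^2\ge v^\top Jv-o_p(1)\|v\|_1^2\ge\big(\tfrac1{10}-o_p(1)\big)\|v\|_2^2,
$$
and Assumption 3.2 holds with $\kappa=1/11$.

Put $\hat c=\xi+n^{-1}\sum_j\hat Z_jr_j$. The error $h$ minimizes
$$L(v)=P(v)^2-2\hat c^\top v+\lambda\|\alpha+v\|_1,$$
so first-order optimality gives
$$
\|\hat c-\widehat\Sigma h\|_\infty\le\lambda/2. \tag{6}
$$
In (a) and (b), $\mathbb E\widehat\Sigma$ is diagonal. Since $d\rho\to0$, every row and column of $\widehat\Sigma$ then has $\ell_1$ norm at most $2$.

**Part (a).** Take uniform slates and $b=0$. Let $\alpha$ be the unit vector at $\{1\}$, and set $\hat\mu_j=\mu_j=0$ and $\Delta_j=n^{-1/8}\alpha$. Then $\mathbb E\widehat\Sigma=J+n^{-1/4}\alpha\alpha^\top$ and
$$
\hat c_{\{1\}}=\frac1n\sum_j(T_{j1}-n^{-1/8})(\varepsilon_j+n^{-1/8})=-n^{-1/4}+O_p(n^{-1/2}).
$$
As $\lambda=o(n^{-1/4})$, (6) gives $|(\widehat\Sigma h)_{\{1\}}|\ge n^{-1/4}/2$. The left side is at most $2\|h\|_\infty$ by the row bound, and at most $2P(h)$ by Cauchy–Schwarz. This proves (a).

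For the remaining parts, take $\alpha=0$ and exact nuisances. Then
$$c:=\mathbb E\hat c=\tfrac b2\operatorname{Cov}\big(Z(T),\phi(T)\big).$$
As in A.3, $\|\xi\|_\infty\le\lambda/8$. The other term of $\hat c$ is within $O_p(b\rho)=o_p(\lambda)$ of $c$ in sup norm. Hence
$$
\|\hat c-c\|_\infty\le\lambda/4. \tag{7}
$$

**Part (b).** Take uniform slates, so that $\mathbb E\widehat\Sigma=J$, and the bent function (Rothaus, 1976)
$$\phi(t)=\prod_{k\le p/2}\max(t_{2k-1},t_{2k}).$$
For signs $x,y$ we have $\max(x,y)=(1+x+y-xy)/2$. All Walsh coefficients of $\phi$ therefore have modulus $d^{-1/2}$, and $|c_A|=2\lambda$ for $A\ne\emptyset$. By (6) and (7), $|(\widehat\Sigma h)_A|\ge\lambda$ for these $A$. Thus
$$
2\|h\|_1\ge\|\widehat\Sigma h\|_1\ge(d-1)\lambda\ge\sqrt d\,b/8.
$$

**Part (c).** Write $p=2q+2$. To draw a slate, choose $q$ disjoint pairs of coordinates uniformly at random. Independently give each pair the values $(1,-1)$ or $(-1,1)$ with equal probability, and give the two free coordinates independent fair signs. Let $\phi(t)$ be $\frac12\sum_kt_k$, clipped to $[-1,1]$. On the slates that occur, $\phi$ is the average of the two free coordinates, so $\mathbb E\phi=0$.

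Given the pairing, $Z_A$ has mean $(-1)^a$ if $A$ is a union of $a$ pairs, and mean zero otherwise. Likewise, $\phi Z_A$ has mean $(-1)^a/2$ if $A$ consists of $a$ pairs and one free coordinate, and mean zero otherwise. By symmetry,
$$
\mathbb EZ_A=(-1)^a\frac{\binom qa}{\binom p{2a}}\quad(|A|=2a),\qquad
\mathbb E[\phi Z_A]=(-1)^a\frac{\binom qa}{\binom p{2a+1}}\quad(|A|=2a+1),
$$
and each vanishes for sets of the other parity.

We use the inequality $\binom p{a+a'}\ge\binom qa\binom{q+2}{a'}$. With $a'=a$, it gives $|\mathbb EZ_A|\le2/p$ for $A\ne\emptyset$. Since $Z_AZ_B=Z_{A\triangle B}$, the matrix $\mathbb E\widehat\Sigma$ is entrywise within $o(1)$ of $J$, as required.

Let $D$ consist of the $2p$ sets of size $1$ or $p-1$. Then $|c_A|=2\lambda$ on $D$, with $c_A=2\lambda$ on singletons. Outside $D$, taking $a'=a+1$ gives
$$|c_A|\le\frac{2p\lambda}{\binom{q+2}2}\le\frac{16\lambda}p.$$
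For $p\ge64$, (7) now yields $|\hat c_A|\le\lambda/2$ outside $D$ and $|\hat c_A|\le9\lambda/4$ on $D$. Consequently
$$
L(h)\ge\sum_A(\lambda-2|\hat c_A|)\,|h_A|\ge-4\lambda\|h_D\|_1.
$$

Let $v$ equal $x=p\lambda/4$ on every singleton and zero elsewhere. Then $|\hat Z_j^\top v|\le2x$, and (7) gives $\hat c_A\ge3\lambda/2$ on singletons. Hence
$$
L(h)\le L(v)\le4x^2-3p\lambda x+p\lambda x=-p^2\lambda^2/4.
$$
The last two displays give $\|h_D\|_1\ge p^2\lambda/16=pb/64$. Finally,
$$\|h\|_2\ge\frac{\|h_D\|_1}{\sqrt{2p}}\ge\frac{\sqrt p\,b}{100}.\qquad\square$$
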